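# Exact Runtime Conditions for Polynomial Invariants of Probabilistic Loops with Unbounded Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial martingale of a probabilistic loop keeps its expected value at termination if it is uniformly integrable up to the runtime $T$. Schreuder, Winkler, Kovács and Ong derived this property from a sufficiently high moment of $T$, for linear loops whose eigenvalues have modulus at most $1$ and whose samples have finite moments of all orders. We determine the exact condition for these loops. The root mean square of a polynomial either decays exponentially or has a growth exponent $\gamma\in\frac12\mathbb N$. Suppose that $\gamma>0$, which holds for every non-constant polynomial martingale. Then a stopped polynomial martingale has an integrable dominating function if and only if $\mathbb E(T^\gamma)<\infty$. It is uniformly integrable if and only if $\mathbb P(T>n)=o(n^{-\gamma})$ and its final value is integrable. For other polynomials these conditions remain necessary, and any moment of order above $\gamma$ is sufficient. This last statement extends to nonlinear triangular loops with random multipliers of modulus at most $1$. The exact criteria extend to those triangular loops in which every polynomial martingale of bounded variance is constant.

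## 1 Introduction

Martingales serve as the invariants of probabilistic programs. To use one after a loop has ended, one must check a precondition of the Optional Stopping Theorem (OST). This usually means proving a bound on the runtime, which is often the hardest part of the analysis. We ask how weak that bound can be.

**Problem setting.** Schreuder, Winkler, Kovács and Ong [1] consider loops
$$X_{k+1}=AX_k+Br_{k+1},$$
where the eigenvalues of $A$ have modulus at most $1$ and the i.i.d. samples $r_k$ have finite moments of all orders. Let $A_i,B_i$ be the submatrices for the variables on which $x_i$ depends, and let $m_i$ be the size of the largest Jordan block of $A_i$. For a monomial $x^\alpha$ they set
$$N(\alpha)=\sum_i\big(m_i-1+1_{\{B_i\neq0\}}\big)\alpha_i .$$
Their main result [1, Thm. 3] states that the stopped monomial is uniformly integrable if $\mathbb E(T^{N+1})<\infty$. If the guard depends only on bounded samples, $\mathbb E(T^N)<\infty$ suffices. A polynomial is certified monomial by monomial, and nonlinear loops are left open.

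```
x, y, z, a := 0, 0, 0, 0
while x >= 0 and y >= 0 and z >= 0 do
    r1, r2, r3 ~ Normal(0,1)
    a := a + x*r2 - y*r1
    x := x + r1;  y := y + r2;  z := z + r3
end while
```
*Figure 1: A nonlinear loop with a heavy-tailed runtime.*

In Figure 1 we have $\mathbb E(T^2)=\infty$, so the criterion of [1] does not even certify $x$. We will see that $x$, $xy$ and $a$ satisfy the OST, whereas $xyz$ is not uniformly integrable.

**Our approach.** We attach an exponent to the polynomial as a whole, namely the polynomial growth rate $\gamma$ of its root mean square in the unguarded loop. This accounts for cancellation between monomials and between samples. We then compare the maximum of the polynomial up to time $T$ with $T^\gamma$, in both directions.

**Our contributions.** All samples are assumed to have finite moments of every order. Proofs are in the appendix.

- For linear loops as above, we characterise both domination and uniform integrability of every polynomial martingale, for every guard (Theorem 3).
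- For arbitrary polynomials of these loops with $\gamma>0$, we show that $\gamma$ is the critical moment order. For monomials $\gamma\le N$, and the extra moment in [1] is never needed (Corollary 1).
- For nonlinear triangular loops with multipliers of modulus at most $1$, any positive moment of order above $\gamma$ suffices. The exact criteria hold under a Liouville property, for which we give syntactic tests (Lemma 2). The necessity statements fail without this property (Proposition 1).
- For constant multipliers of arbitrary modulus, we give a sufficient exponential moment condition (Proposition 2).

As in [1], information on the runtime must be supplied externally.

## 2 Probabilistic Loops and Invariants

Fix a filtration $\{\mathcal F_k\}$ and i.i.d. samples $r_1,r_2,\dots$ such that $r_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. A loop has an initial state $X_0=x_0\in\mathbb R^d$ and an update $X_{k+1}=F(X_k,r_{k+1})$. We define $X_k$ for all $k$, ignoring the guard. The runtime, which is the first $k$ at which $X_k$ violates the guard, is a stopping time. Our results concern arbitrary stopping times $T$ with values in $\mathbb N\cup\{\infty\}$.

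**Definition 1 (Triangular Loops).** A loop is *triangular* if there is an invertible complex linear change of coordinates $z=Sx$ in which the update reads
$$z_i:=\lambda_i(r)\,z_i+q_i(z_1,\dots,z_{i-1};r),\qquad |\lambda_i(r)|\le1 .$$
Here $\lambda_i$ is measurable, and $q_i$ is a finite sum of monomials whose coefficients are measurable functions of $r$ with finite moments of all orders. The coordinate $z_i$ is *neutral* if $|\lambda_i(r)|=1$ almost surely (a.s.), and *contracting* otherwise. The loop is *neutral* if all its coordinates are.

By *linear loops* we mean those of [1], described above. They are triangular by Schur decomposition. Definition 1 also allows probabilistic choice between updates of this shape. It therefore covers the Prob-solvable loops of [5] whose self-coefficients have modulus at most $1$. A step counter $k$ can always be added as a variable.

**Definition 2 (Invariants).** The *pre-expectation* of a polynomial $f$ is $Pf(x)=\mathbb E\,f(F(x,r))$. An *invariant* is a real polynomial $p$ such that $\{p(X_k)\}$ is a martingale. It is *constant* if $p(X_k)=p(x_0)$ a.s. for all $k$.

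Every real solution of $Pp=p$ is an invariant.

**Example 1.** The loop in Figure 1 is neutral. The polynomials $x$, $xy$, $xyz$ and $a$ are invariants.

## 3 Martingales and the Optional Stopping Theorem

We write $\|\cdot\|_t$ for the $L^t$ norm and $k\wedge T=\min(k,T)$. For a process $Y$ let $Y_T^*=\sup_k|Y_{k\wedge T}|$, and write $p_T^*$ when $Y_k=p(X_k)$. Following [1], we say that $p$ satisfies **dui** if the stopped sequence $\{p(X_{k\wedge T})\}$ has an integrable dominating function, that is, $\mathbb E(p_T^*)<\infty$. We call $p$ *uniformly integrable* if this sequence is. The first property implies the second.

**Theorem 1 (Optional Stopping; see [1, Thm. 1 and App. B]).** *If an invariant $p$ is uniformly integrable, then $p(X_{k\wedge T})$ converges a.s. and in $L^1$, and its limit has expectation $p(x_0)$.*

We use two further classical facts. The first is Burkholder's inequality [9, Thm. 2.11]. A real or complex martingale $M$ with $M_0=0$ and differences $\Delta_k$ satisfies, for $t\ge2$,
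$$\mathbb E(M_n^*)^t\le C_t\,\mathbb E\Big(\sum_{k\le n}\mathbb E\big[|\Delta_k|^2\mid\mathcal F_{k-1}\big]\Big)^{t/2}+C_t\sum_{k\le n}\mathbb E|\Delta_k|^t. \tag{1}$$
With Minkowski's inequality this gives
$$\|M_n\|_t^2\le C_t'\sum_{k\le n}\|\Delta_k\|_t^2. \tag{2}$$
The second is the Paley–Zygmund inequality: $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$ for $Y\ge0$ with $0<\mathbb EY^2<\infty$.

## 4 Polynomial Invariants of Triangular Programs

We first define the exponent that replaces $N(\alpha)$.

**Lemma 1 (Growth).** *Let $f$ be a complex polynomial of a triangular loop and $a_k=\mathbb E|f(X_k)|^2$. Either $a_k$ decays exponentially, or there are $e\in\mathbb N$ and $c>0$ with*
$$a_k=O(k^e)\qquad\text{and}\qquad\sum_{k<n}a_k\sim c\,n^{e+1}.$$

**Definition 3 (Growth Exponent).** We set $\gamma(f)=-\infty$ in the first case and $\gamma(f)=e/2$ in the second.

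Thus $\gamma(f)\le b$ if and only if $\|f(X_k)\|_2=O(k^b)$. For $b\ge-\frac12$ this is also equivalent to $\sum_{k<n}a_k=O(n^{2b+1})$.

**Example 2.** In Figure 1, $\mathbb E(x_k^2)=k$ and $\mathbb E(a_k^2)=k(k-1)$. By independence of the three walks,
$$\gamma(x)=\tfrac12,\qquad\gamma(xy)=\gamma(a)=1,\qquad\gamma(xyz)=\tfrac32 .$$

The second moment controls all others.

**Theorem 2 (Almost Sure Bounds).** *Let $f$ be a complex polynomial of a triangular loop with $\gamma(f)\le b$, where $b\ge0$. Then $\|f(X_k)\|_t=O(k^b)$ for every finite $t$. For every $\varepsilon>0$ there is a random variable $Z$ with finite moments of all orders such that $|f(X_k)|\le Z(1+k)^{b+\varepsilon}$ for all $k$.*

For exact criteria we must exclude loops in which a few early samples fix the scale of the whole run.

**Definition 4 (Liouville Loops).** A triangular loop, with its initial state, is *Liouville* if every invariant of bounded variance is constant.

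**Lemma 2 (Syntactic Tests).** *A triangular loop is Liouville, for every initial state, in each of the following cases.*

*(a) The neutral coordinates precede the contracting ones. This covers all neutral loops and all linear loops.*

*(b) We have $z=x$ and $F(x,r)=F'(x,r')+\eta$, where $r=(r',\eta)$. Here $\eta$ is independent of $r'$, has finite moments of all orders, vanishes in the neutral coordinates and has a joint density in the contracting ones.*

Case (b) covers, for instance, the body $z:=z+y^2;\ y:=y/2+\eta$ with Gaussian $\eta$. In a Liouville loop every non-constant invariant has $\gamma\ge\frac12$.

**Theorem 3 (Exact Runtime Conditions).** *Let $p$ be a real polynomial of a triangular loop, let $\gamma=\gamma(p)$, and let $T$ be a stopping time.*

*(i) If $\mathbb E(T^s)<\infty$ for some $s>\max(\gamma,0)$, then $p$ satisfies **dui**.*

*(ii) Suppose that the loop is Liouville and $\gamma>0$. If $p$ satisfies **dui**, then $\mathbb E(T^\gamma)<\infty$. If $p$ is uniformly integrable, then $\mathbb P(T>n)=o(n^{-\gamma})$.*

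*(iii) Suppose, in addition to the hypotheses of (ii), that $p$ is an invariant or that the loop is neutral. Then*
$$p\text{ satisfies }\mathbf{dui}\iff\mathbb E(T^\gamma)<\infty,$$
$$p\text{ is uniformly integrable}\iff\mathbb P(T>n)=o(n^{-\gamma})\ \text{ and }\ \mathbb E|p(X_T)|<\infty .$$
*Moreover, for every $t>0$ there are $c,C>0$, independent of $T$, such that*
$$c\,\mathbb E(1+T)^{\gamma t}\le1+\mathbb E(p_T^*)^t\le C\,\mathbb E(1+T)^{\gamma t}. \tag{3}$$

Part (iii) applies to every non-constant invariant of every loop considered in [1]. It characterises the two preconditions of the OST. The identity $\mathbb E\,p(X_T)=p(x_0)$ itself may also hold for other reasons, such as symmetry.

Theorem 3 contains the criterion of [1], without its case distinction.

**Corollary 1.** *In a linear loop, $\gamma(x^\alpha)\le N(\alpha)$. For every stopping time with $\mathbb E(T^{N(\alpha)})<\infty$, the monomial $x^\alpha$ satisfies **dui**.*

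The additional hypothesis in (iii) cannot be omitted.

**Example 3.** Consider the linear loop $k:=k+1;\ y:=r$ with standard normal $r$, and $p=ky$. Then $\gamma(p)=1$, while $\mathbb E(p_n^*)\ge cn\sqrt{\log n}$. Take $T\ge1$ independent of the samples, with $\mathbb E(T)<\infty$ and $\mathbb E(T\sqrt{\log T})=\infty$. Then **dui** fails.

The Liouville property is exactly what (ii) requires. An example without it is $z:=z+yr;\ y:=y/2$ with $y_0=1$ and standard normal $r$.

**Proposition 1.** *Suppose that a triangular loop with a step counter is not Liouville. Then there are a polynomial $p$ with $\gamma(p)=1$ and a guard, given by polynomial inequalities, such that $p$ satisfies **dui** although $\mathbb P(T>n)\ge c/n$ for some $c>0$ and all $n\ge1$.*

Finally, sufficiency has an analogue for exponential growth.

**Proposition 2.** *In Definition 1, let the $\lambda_i$ be constants of arbitrary modulus, and put $\rho=\limsup_k\|p(X_k)\|_2^{1/k}$. If $\mathbb E(s^T)<\infty$ for some $s>\max(\rho,1)$, then $p$ satisfies **dui**.*

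The threshold $\rho$ cannot be lowered in general. The doubling strategy [1, Ex. 1] has $\rho=2$ and $\mathbb P(T>n)=2^{-n}$, and it violates the OST.

### 4.1 Constructing Martingales for Triangular Programs

Assume that $F$ is polynomial, and that its coefficients, the moments of the samples and $x_0$ are rational. The iterates $P^k(p^2)$ span a finite-dimensional space (Appendix A). For rational $p$, linear algebra therefore yields the rational function
$$G_p(\zeta)=\sum_k\mathbb E\big(p(X_k)^2\big)\zeta^k .$$
By Lemma 1, its pole at $\zeta=1$ has order $2\gamma(p)+1$, and there is no pole there if $\gamma(p)=-\infty$. So $\gamma(p)$ is computable.

Now fix a finite-dimensional rational template and solve $Pp=p$ in it, as in [1]. On the subspace $\{\gamma\le b\}$ of solutions, with $b\in\frac12\mathbb N$, the quadratic form
$$p\mapsto\lim_{\zeta\uparrow1}(1-\zeta)^{2b+1}G_p(\zeta)$$
is positive semidefinite with kernel $\{\gamma<b\}$. Taking successive kernels computes all these subspaces.

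Suppose that the loop is Liouville and $\mathbb E(T^b)<\infty$. Then every solution in $\{\gamma\le b\}$ satisfies **dui**. If also $\mathbb E(T^{b+1/2})=\infty$, no other solution does.

## 5 Examples of Runtime Conditions

Table 1 compares the moment required by [1] with the exact condition. For the linear variables of our Figure 1, we apply [1] after deleting $a$.

| Loop | Invariant | Required by [1] | Equivalent to **dui** |
|---|---|---|---|
| [1, Fig. 1] | $k+2x$ | $\mathbb E(T)$ | $\mathbb E(T^{1/2})$ |
| | $3(k+2x)^2+2x$ | $\mathbb E(T^2)$ | $\mathbb E(T)$ |
| | $4z-4ky+k^2+7k$ | $\mathbb E(T^2)$ | $\mathbb E(T^{3/2})$ |
| [1, Fig. 2] | $5x+2k$ | $\mathbb E(T^2)$ | $\mathbb E(T^{1/2})$ |
| | $(5x+2k)^2-46k$ | $\mathbb E(T^3)$ | $\mathbb E(T)$ |
| Figure 1 | $x$ | $\mathbb E(T^2)$ | $\mathbb E(T^{1/2})$ |
| | $xy$ | $\mathbb E(T^3)$ | $\mathbb E(T)$ |
| | $a$ | not covered | $\mathbb E(T)$ |
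| | $xyz$ | $\mathbb E(T^4)$ | $\mathbb E(T^{3/2})$ |

*Table 1: Runtime moments that must be finite.*

The two loops from [1] have finite runtime moments of all orders, so there the gain is a weaker proof obligation. In Figure 1 the outcome changes. Sparre Andersen's formula [22, Ch. XII], applied to each of the three walks, gives
$$\mathbb P(T>n)=\Big(\tbinom{2n}{n}4^{-n}\Big)^3\sim(\pi n)^{-3/2}.$$
Hence $\mathbb E(x_T)=\mathbb E(x_Ty_T)=\mathbb E(a_T)=0$, while $xyz$ is not uniformly integrable.

## 6 Related Work

The closest work is [1], which builds on [2]. The OST variants in [3, 4] assume deterministic bounds on the martingale or its increments. Closed forms for moments of unguarded loops are computed in [5, 6], and the linearisation of triangular updates in Appendix A is standard [7].

For a single random walk, moment bounds at stopping times and their converses are classical [8, 10, 11], and Klass [12] found the optimal form. In particular, Corollary 1 alone also follows from the bounds in [10]. Wald identities and moment bounds for stopped U-statistics are proved in [13, 14], under weaker assumptions on the samples than ours. See [15] for a recent account.

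Two-sided inequalities in the spirit of (3) are known for iterated integrals of a continuous martingale [16] and for martingales enhanced by their Lévy area [17]. Weak tail criteria for uniform integrability go back to Azéma, Gundy and Yor [18]; see [19] for martingales with jumps. Those criteria involve the maximum or the quadratic variation of the martingale. Theorem 3 gives conditions on the runtime for all polynomial invariants of a Liouville loop. Its lower bounds also apply to polynomials that are not martingales.

Several ideas in our proofs are borrowed. Appendix D follows the good-$\lambda$ method of Burkholder and Gundy [8], and Lemma 5(c) is a form of Lenglart's domination argument [20]. For constant multipliers, the moment comparison in Theorem 2 is an instance of hypercontractivity for polynomials in independent variables [21]. Filtrations by growth rate also appear for random walks on nilpotent groups [23].

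## 7 Conclusion

For linear loops, and more generally for triangular Liouville loops, one half-integer determines what the runtime must satisfy for an invariant to be dominated or uniformly integrable. Two questions remain open. One is to find optimal moment assumptions on the samples. The other is to treat branching that depends on the program state.

## A Growth Exponents and Almost Sure Bounds

In the appendix, polynomials may be complex. The positive constants $c,C$ may change from line to line and never depend on time indices or stopping times. We call $f$ *decaying* if $\gamma(f)=-\infty$, and *null* if $f(X_k)=0$ a.s. for all $k$.

**A flag of subspaces.** Give $z_1,z_2,\dots$ positive integer weights, successively, so that every monomial of $q_i$ has smaller weighted degree than $z_i$. List all monomials $z^{\alpha(1)}=1,z^{\alpha(2)},\dots$ by non-decreasing weighted degree. Let $V_i$ be the span of the first $i$ of them, with $V_0=\{0\}$, and put $\mu_i(r)=\lambda(r)^{\alpha(i)}$. Every polynomial lies in some $V_i$.

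The update sends $z^{\alpha(i)}$ to $\mu_i(r)z^{\alpha(i)}$ plus monomials of smaller weighted degree. Hence
$$f(F(\cdot,r))-\mu_i(r)f\in V_{i-1}\qquad\text{for all }f\in V_i, \tag{4}$$
and the coefficients of this polynomial have all moments. We call the index $i$ *neutral* if $|\mu_i|=1$ a.s. Otherwise $\|\mu_i\|_t<1$ for all finite $t$.

**Proof of Lemma 1.** Choose $i$ with $|f|^2\in V_i$. By (4), $P$ is triangular on $V_i$, with eigenvalues $\mathbb E\mu_j$ of modulus at most $1$. We have $a_k=P^k(|f|^2)(x_0)$. So either $a_k$ decays exponentially, or
$$a_k=k^e\sum_\theta c_\theta\theta^k+O(k^{e-1}),$$
where the sum runs over finitely many $\theta$ of modulus $1$ and not all $c_\theta$ vanish.

Put $b_k=a_k/k^e$. The Cesàro means of $b_k$ and $b_k^2$ converge to $c_1$ and $\sum|c_\theta|^2>0$, respectively. Since $0\le b_k\le C$, it follows that $c_1>0$. Summation by parts gives $\sum_{k<n}a_k\sim c_1n^{e+1}/(e+1)$. ∎

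For integers $t\ge2$ we have $\mathbb E|f(X_k)|^t\le\|f(X_k)\|_2\|f^{t-1}(X_k)\|_2$, and the last factor grows at most polynomially. So a decaying polynomial decays exponentially in every $L^t$.

**Expansions.** Suppose that $G(\cdot,r)\in V_i$ has coefficients with all moments. Applying Gram–Schmidt to these coefficients gives a finite *expansion*
$$G(x,r)=g_0(x)+\sum_{a\ge1}g_a(x)\psi_a(r),\qquad g_a\in V_i,$$
where $1,\psi_1,\psi_2,\dots$ are orthonormal and have all moments. Given $\mathcal F_k$, the variable $G(X_k,r_{k+1})$ has mean $g_0(X_k)$ and second absolute moment $\sum_{a\ge0}|g_a(X_k)|^2$. We record two instances.

- **(E1)** For $f\in V_i$, expand $f(F(x,r))-\mu_i(r)f(x)$. Then $g_a\in V_{i-1}$ and $\gamma(g_a)\le\gamma(f)$ for all $a\ge0$.
- **(E2)** If $p(X_k)$ is a martingale, expand $p(F(x,r))-p(x)$. Then $g_0$ is null, and $\sum_{k<n}\sum_a\|g_a(X_k)\|_2^2=\operatorname{Var}p(X_n)$. So if $\gamma(p)\le b$ with $b\ge0$, then $\gamma(g_a)\le b-\frac12$.

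**Lemma 3 (Neutral Step).** *Let $i$ be neutral, let $f\in V_i$, and let $\gamma(f)\le b\in\frac12\mathbb N$. Put $\chi_k=\prod_{l\le k}\overline{\mu_i(r_l)}$. Then $f=u+g$ with $g\in V_{i-1}$ and $\gamma(u),\gamma(g)\le b$, and*
$$\chi_nu(X_n)=u(x_0)+\sum_{k<n}\chi_kg_0(X_k)+M_n,\qquad M_n=\sum_{k<n}\chi_k\sum_{a\ge1}g_a(X_k)\psi_a(r_{k+1}). \tag{5}$$
*Here the $\psi_a$ are as in an expansion, all $g_a$ lie in $V_{i-1}$, $\gamma(g_0)\le b-1$, and $\gamma(g_a)\le b-\frac12$ for $a\ge1$. If $b<1$, then $g_0$ is null.*

*Proof.* Define $\tilde Pv=\mathbb E[\overline{\mu_i(r)}\,v(F(\cdot,r))]$ for $v\in V_i$. By (4), $\tilde P-1$ maps $V_i$ into $V_{i-1}$. Since
$$\chi_k\tilde P^mv(X_k)=\mathbb E[\chi_{k+m}v(X_{k+m})\mid\mathcal F_k]$$
and $|\chi_k|=1$, we have
$$\|\tilde P^mv(X_k)\|_2\le\|v(X_{k+m})\|_2. \tag{6}$$

Let $u$ be the component of $f$ in the generalised $1$-eigenspace of $\tilde P$. Then $g=f-u$ lies in the range of $\tilde P-1$, hence in $V_{i-1}$. The spectral projection is a polynomial in $\tilde P$, so (6) gives $\gamma(u),\gamma(g)\le b$. Expanding $\overline{\mu_i(r)}\,u(F(x,r))-u(x)$ and summing yields (5), with $g_a\in V_{i-1}$ and $g_0=(\tilde P-1)u$.

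The function
$$\pi_k(m)=\tilde P^mu(X_k)=\sum_{j<i}\binom mj(\tilde P-1)^ju(X_k)$$
is a polynomial in $m$ of degree less than $i$, with coefficients in $L^2$. By (6), $\|\pi_k(m)\|_2\le C(1+k+m)^b$. For $k\ge1$, interpolation at $m=0,k,\dots,(i-1)k$ shows that the coefficient of $m^j$ has norm $O(k^{b-j})$. So $g_0(X_k)=\pi_k(1)-\pi_k(0)$ has norm $O(k^{b-1})$. If $b<1$, each $\pi_k$ grows sublinearly in $m$ and is therefore constant, so $g_0$ is null.

In either case the first sum in (5) has $L^2$ norm $O(n^b)$. Hence
$$\sum_{k<n}\sum_{a\ge1}\|g_a(X_k)\|_2^2=\|M_n\|_2^2=O(n^{2b}),$$
which gives $\gamma(g_a)\le b-\frac12$. ∎

**Proof of Theorem 2.** We may assume $b\in\frac12\mathbb N$ and $t\ge2$. We prove the moment bound for $f\in V_i$ by induction on $i$, the case $i=0$ being trivial.

If $i$ is not neutral, (E1) and the induction hypothesis give
$$\|f(X_{k+1})\|_t\le\|\mu_i\|_t\|f(X_k)\|_t+C(1+k)^b .$$
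The claim follows because $\|\mu_i\|_t<1$.

If $i$ is neutral, apply Lemma 3. The induction hypothesis covers $g$. By (5) and (2),
$$\|u(X_n)\|_t\le C+\sum_{k<n}\|g_0(X_k)\|_t+C\sum_{a\ge1}\Big(\sum_{k<n}\|g_a(X_k)\|_t^2\Big)^{1/2}.$$
The first sum vanishes if $b<1$, and is $O(n^b)$ by induction otherwise. The second is $O(n^b)$, by induction if $b\ge\frac12$ and by exponential decay if $b=0$.

Finally, let $Y_k$ be any sequence with $\|Y_k\|_t\le C_t(1+k)^b$ for all $t$. Then
$$Z=\sup_k|Y_k|(1+k)^{-b-\varepsilon}\quad\text{has all moments}, \tag{7}$$
because $\mathbb EZ^t\le C\sum_k(1+k)^{-\varepsilon t}<\infty$ for $t>1/\varepsilon$. ∎

## B Liouville Loops

**Proof of Lemma 2.** Let $h$ be an invariant with $\gamma(h)\le0$. The polynomials $g_a$ of (E2) decay, and $h$ is constant once they are known to be null. We use the following observation.

(∗) If $i$ is neutral, $f\in V_i$ decays, and the $g_a$ of (E1) are null, then $f$ is null.

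Indeed, in this situation $|f(X_{k+1})|=|f(X_k)|$ a.s. for all $k$.

*(a)* Let $\mathcal N$ be the space of polynomials in the neutral coordinates. These coordinates come first, so the update preserves $\mathcal N$. For $0\ne f\in\mathcal N$, the least $i$ with $f\in V_i$ is neutral, and the $g_a$ of (E1) lie in $\mathcal N\cap V_{i-1}$. By (∗) and induction, every decaying element of $\mathcal N$ is null.

Let $h\in V_i$ with $i\ge1$. On $V_i/(\mathcal N\cap V_i)$ the eigenvalues of $P$ are $\mathbb E\mu_j$ for non-neutral $j$, and so they differ from $1$. Hence the component $h_1$ of $h$ in the generalised $1$-eigenspace of $P$ lies in $\mathcal N$.

We have $h_1=\pi(P)h$ for a polynomial $\pi$ with $\pi(1)=1$. Since $P^mh(X_k)=h(X_k)$ a.s. for all $m$, it follows that $h_1(X_k)=h(X_k)$ a.s. Apply (E2) to $h_1$. The resulting $g_a$ decay and lie in $\mathcal N$, so they are null.

For linear loops, choose a Schur form that lists the eigenvalues of modulus $1$ first.

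*(b)* We show by induction on $i$ that every decaying $f\in V_i$ is null. For neutral $i$, use (∗). Otherwise $z^{\alpha(i)}$ contains a contracting variable.

On polynomials of bounded degree in the contracting entries of $\eta$, the $L^2$ seminorm is a norm, so differentiation is bounded for it. Conditioning on $F'(X_k,r'_{k+1})$ gives
$$\|\partial^\beta f(X_{k+1})\|_2\le C\|f(X_{k+1})\|_2$$
for every derivative $\partial^\beta$ in the contracting variables. For $\beta\ne0$ these derivatives therefore decay. They lie in $V_{i-1}$, so they are null.

Let $f^0$ be obtained from $f$ by setting the contracting variables to $0$. By Taylor's formula, $f-f^0$ is null. So $f^0\in V_{i-1}$ decays and is null, and hence $f$ is null. ∎

**Dependence on the starting state.** Fix $f\in V=V_i$ with $\gamma=\gamma(f)\ge0$, and put $D=2\gamma+1$. Let $F_s(x)$ be the random state after $s$ iterations from $x$. For a linear functional $\ell\in V^*$, define
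$$H_s(\ell)=\ell(f\circ F_s),\qquad Q_m(\ell)=\sum_{s<m}\mathbb E|H_s(\ell)|^2 .$$
Each $Q_m$ is a positive semidefinite Hermitian form.

The evaluation functionals $\delta_x$ span $V^*$. So $H_s(\ell)$ is a polynomial of the triangular loop that runs finitely many copies of our loop on the same samples. Lemma 1 and Theorem 2 therefore apply to it. In particular, either $Q_m(\ell)=0$ for all $m$, or $Q_m(\ell)\sim cm^j$ for some $c>0$ and $j\in\mathbb N$.

For $j\ge-1$ let
$$U_j=\{\ell:Q_m(\ell)=O(m^j)\}.$$
These are nested subspaces, and every $Q_m$ vanishes on $U_{-1}$. For $j\ge0$, polarisation shows that $m^{-j}Q_m$ converges on $U_j$ to a positive semidefinite form $R_j$ with kernel $U_{j-1}$.

**Lemma 4 (Conditional Growth).** *In a Liouville loop there is $c_f>0$ such that, a.s. for every $k$, we have $\delta_{X_k}\in U_D$ and*
$$R_D(\delta_{X_k})=\lim_{m\to\infty}m^{-D}\sum_{s<m}\mathbb E\big[|f(X_{k+s})|^2\mid\mathcal F_k\big]=c_f .$$

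*Proof.* By the Markov property, the sum equals $Q_m(\delta_{X_k})$. Its expectation is $O(m^D)$. Fatou's lemma and the dichotomy above give $\delta_{X_k}\in U_D$ a.s.

Let $\Pi$ be a linear projection of $V^*$ onto $U_D$, and put $h(x)=R_D(\Pi\delta_x)$. This is a non-negative real polynomial. The forms $m^{-D}Q_m$ converge on the finite-dimensional space $U_D$, so $m^{-D}Q_m(\delta_{X_k})\to h(X_k)$ a.s. and in $L^1$. Divide the identity
$$Q_{m+1}(\delta_{X_k})=|f(X_k)|^2+\mathbb E[Q_m(\delta_{X_{k+1}})\mid\mathcal F_k]$$
by $m^D$ and let $m\to\infty$. As $D\ge1$, this shows that $h$ is an invariant.

Suppose $\gamma(h)>0$. Hölder's inequality and Theorem 2 give
$$\mathbb E\,h(X_k)^2\le h(x_0)^{2/3}\big(\mathbb E\,h(X_k)^4\big)^{1/3}=O\big(k^{4\gamma(h)/3}\big),$$
so $\gamma(h)\le\frac23\gamma(h)$, a contradiction. Thus $h$ has bounded variance and is constant. Its value $c_f=h(x_0)$ is positive by Lemma 1. ∎

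## C Upper Bounds

We say that a process $Y$ has *order* $a>0$ if for every $t\ge2$ there is $C$ such that
$$\mathbb E(Y_\tau^*)^t\le C\,\mathbb E(1+\tau)^{at}\qquad\text{for all bounded stopping times }\tau .$$

**Lemma 5 (Rules for Orders).**

*(a) Sums of processes of order $a$ have order $a$. If $Y,Y'$ have orders $a,a'$, then $YY'$ has order $a+a'$.*

*(b) If $\|Y_k\|_t\le C_t(1+k)^b$ for all $t$, where $0\le b<a$, then $Y$ has order $a$.*

*(c) If $Y$ has order $a$, then for every $t>0$ there is $C$ such that $\mathbb E(Y_T^*)^t\le C\,\mathbb E(1+T)^{at}$ for all stopping times $T$.*

*Proof.* (a) The claim for sums is clear. For products, use
$$|YY'|\le|Y|^{(a+a')/a}+|Y'|^{(a+a')/a'}.$$

(b) Apply (7) with $\varepsilon=(a-b)/2$. Then
$$Y_\tau^*\le Z(1+\tau)^{a-\varepsilon}\le(1+\tau)^a+Z^{a/\varepsilon}.$$

(c) Put $W=(1+T)^a$ and $q=t+2$. For $v\ge1$ let $n=\lfloor v^{1/a}\rfloor-1$. Then $\{T>n\}=\{W>v\}$ and $(1+T\wedge n)^a\le W\wedge v$. Markov's inequality for $Y^*_{T\wedge n}$ gives
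$$\mathbb P(Y_T^*>v)\le\mathbb P(W>v)+Cv^{-q}\,\mathbb E(W\wedge v)^q .$$
Integrate against $tv^{t-1}\,dv$ over $[1,\infty)$. Since $\int_0^\infty tv^{t-1-q}(W\wedge v)^q\,dv=\frac q2W^t$, we obtain $\mathbb E(Y_T^*)^t\le1+C\,\mathbb EW^t$. As $W\ge1$, the claim follows. ∎

**Proof of Theorem 3(i).** By Theorem 2 and Lemma 5(b), $p(X_k)$ has order $s$. Apply Lemma 5(c) with $t=1$. ∎

To reach the critical exponent, we study
$$S_n(f)=\Big(\sum_{k<n}|f(X_k)|^2\Big)^{1/2}.$$
Let $M$ be a martingale of the form in (5), with $|\chi_k|=1$. Apply (1) to $M$ stopped at a bounded $\tau$, and use $\sum_{k<\tau}|g_a(X_k)|^t\le S_\tau(g_a)^t$. This gives
$$\|M_\tau^*\|_t\le C\sum_{a\ge1}\|S_\tau(g_a)\|_t\qquad(t\ge2). \tag{8}$$

**Lemma 6.** *In a Liouville loop, let $\gamma(f)\le b\in\frac12\mathbb N$. Then $S(f)$ has order $b+\frac12$. If the loop is neutral and $b>0$, then $f(X_k)$ has order $b$.*

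*Proof.* We argue by induction on $i$ for $f\in V_i$, simultaneously for all $b$.

Suppose that $i$ is not neutral, and put $Z_k=|f(X_k)|^2$. Since $\mathbb E|\mu_i|^2<1$, (E1) and Young's inequality give $\theta<1$ with
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le\theta Z_k+C\sum_{a\ge0}|g_a(X_k)|^2 .$$
Let $N_n=\sum_{k<n}(Z_{k+1}-\mathbb E[Z_{k+1}\mid\mathcal F_k])$. Summing over $k<n$ yields
$$(1-\theta)S_n(f)^2\le Z_0+C\sum_{a\ge0}S_n(g_a)^2+|N_n| .$$
Each $S(g_a)$ has order $b+\frac12$ by induction. By Theorem 2 and (2), $\|N_n\|_t=O(n^{2b+1/2})$ for all $t$. So $|N|^{1/2}$ has order $b+\frac12$ by Lemma 5(b), and the same follows for $S(f)$.

Suppose that $i$ is neutral, and write $f=u+g$ as in Lemma 3. We distinguish two cases.

- *Case $b>0$.* By (5),
$$|u(X_n)|\le|u(x_0)|+n^{1/2}S_n(g_0)+|M_n| .$$
The middle term vanishes if $b<1$. Otherwise it has order $\frac12+(b-\frac12)=b$, by induction and Lemma 5(a). By (8) and induction, $M$ has order $b$. So $u(X_k)$ has order $b$.
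- *Case $b=0$.* Here $\chi_ku(X_k)$ is a martingale, so $|u(X_k)|^2\le\mathbb E[|u(X_{k+s})|^2\mid\mathcal F_k]$ for all $s$. If $u$ decays, it is therefore null. Otherwise $\gamma(u)=0$, and Lemma 4 gives $|u(X_k)|^2\le c_u$. So $u(X_k)$ is bounded by a constant.

In both cases, $S_n(f)\le S_n(g)+n^{1/2}u_n^*$ shows that $S(f)$ has order $b+\frac12$. In a neutral loop every index is neutral, so the last claim follows by induction from $f=u+g$ and the first case. ∎

**Proof of the sufficiency statements in Theorem 3(iii).** The process $p(X_k)$ has order $\gamma$. For neutral loops this is Lemma 6. For invariants it follows from (E2), from (8) with $\chi_k=1$, and from Lemma 6 with $b=\gamma-\frac12$. Lemma 5(c) now gives the upper bound in (3), and with $t=1$ the sufficiency of $\mathbb E(T^\gamma)<\infty$.

Assume next that $\mathbb P(T>n)=o(n^{-\gamma})$ and $\mathbb E|p(X_T)|<\infty$. Then $T<\infty$ a.s. and $\mathbb E(1+T\wedge n)^{2\gamma}=O(n^\gamma)$. By Cauchy–Schwarz and the order of $p(X_k)$,
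$$\mathbb E|p(X_{T\wedge n})-p(X_T)|\le\mathbb E\big[|p(X_T)|;T>n\big]+\Big(C\,\mathbb E(1+T\wedge n)^{2\gamma}\;\mathbb P(T>n)\Big)^{1/2}.$$
Both terms tend to $0$. The stopped sequence converges in $L^1$, so it is uniformly integrable. ∎

## D Lower Bounds

The key point is that a polynomial of exponent $\gamma$ is unlikely to stay much smaller than $n^\gamma$ during $n$ further steps, whatever has happened before.

**Lemma 7 (Small Values Are Unlikely).** *Let the loop be Liouville and $\gamma=\gamma(f)>0$. For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, a.s. for all $n\ge n_0$,*
$$\mathbb P\Big(\sum_{n\le k<2n}|f(X_k)|<\delta n^{\gamma+1}\;\Big|\;\mathcal F_n\Big)\le\varepsilon .$$

*Proof.* We use the notation of Appendix B. Put
$$\Lambda_m(\ell)=\sum_{s<m}|H_s(\ell)|,\qquad[\ell]_m=\mathbb E\Lambda_m(\ell).$$
The seminorms $[\cdot]_m$ increase with $m$ and vanish on $U_{-1}$. Choose complements $U_j=U_{j-1}\oplus W_j$ for $0\le j\le D$, and a norm $|\cdot|$ on $V^*$. Set $\kappa_0=0$ and $\kappa_j=(j+1)/2$ for $j\ge1$.

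*Step 1: each summand.* We claim that there are $K,m_*\ge1$ with
$$K^{-1}m^{\kappa_j}|\ell|\le[\ell]_m\le\|\Lambda_m(\ell)\|_2\le Km^{\kappa_j}|\ell|\qquad(\ell\in W_j,\ m\ge m_*). \tag{9}$$

For $j=0$, the upper bound follows from exponential decay on a basis of $W_0$. The kernels of $[\cdot]_m$ on $W_0$ decrease and have intersection $\{0\}$. So $[\cdot]_m$ is eventually a norm on $W_0$, which gives the lower bound.

For $j\ge1$, Theorem 2 applied to a basis of $W_j$ gives
$$\|H_s(\ell)\|_4\le C(1+s)^{(j-1)/2}|\ell|,$$
and hence the upper bound. Since $R_j$ is positive definite on $W_j$, Hölder's inequality gives, for large $m$,
$$cm^j|\ell|^2\le Q_m(\ell)\le[\ell]_m^{2/3}\Big(\sum_{s<m}\mathbb E|H_s(\ell)|^4\Big)^{1/3}\le C\,[\ell]_m^{2/3}\big(m^{2j-1}|\ell|^4\big)^{1/3}.$$
This is the lower bound.

*Step 2: no cancellation between summands.* For $\ell\in U_D$ with components $\ell_j\in W_j$, put $y_j(m)=m^{\kappa_j}|\ell_j|$ and $y(m)=\max_jy_j(m)$. We claim that $[\ell]_m\ge c\,y(m)$ for all large $m$, uniformly in $\ell$.

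Let $B=2DK^2$ and $J=(D+1)^2$, and fix an integer $L>B^4$. For $m\ge m_*L^J$, consider the $J$ scales
$$\lfloor m/L^J\rfloor L^s,\qquad s=1,\dots,J .$$
They are at least $m_*$ and lie in $[m/(2L^J),m]$.

Distinct exponents $\kappa_j$ differ by at least $\frac12$. So the ratio of two non-zero terms $y_i,y_j$ changes monotonically, by a factor greater than $B^2$ from one scale to the next. It therefore lies in $[1/B,B]$ at no more than one scale. There are fewer than $J$ pairs, so at some scale $m'$ the largest term is at least $B$ times each of the others. By (9) and the triangle inequality,
$$[\ell]_m\ge[\ell]_{m'}\ge\Big(\frac1K-\frac{DK}{B}\Big)y(m')=\frac{y(m')}{2K}\ge c\,y(m).$$

*Step 3: one block.* By (9) we also have $\|\Lambda_m(\ell)\|_2\le(D+1)K\,y(m)$. The Paley–Zygmund inequality now gives $\mathbb P(\Lambda_m(\ell)\ge c\,y(m))\ge c$ for all large $m$, uniformly in $\ell\in U_D$.

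For $\ell=\delta_{X_k}$, Lemma 4 gives $R_D(\ell_D)=R_D(\ell)=c_f$. So $|\ell_D|$ is bounded below by a positive constant, and $y(m)\ge cm^{\kappa_D}=cm^{\gamma+1}$. By the Markov property there are $c_0\in(0,1)$ and $m_0$ such that
$$\mathbb P\Big(\sum_{s<m}|f(X_{k+s})|\ge c_0m^{\gamma+1}\;\Big|\;\mathcal F_k\Big)\ge c_0\qquad(k\ge0,\ m\ge m_0). \tag{10}$$

*Step 4: many blocks.* Choose an integer $I\ge1$ with $(1-c_0)^I\le\varepsilon$. For $n\ge Im_0$, the interval $[n,2n)$ contains $I$ consecutive blocks of length $m=\lfloor n/I\rfloor\ge n/(2I)$. Condition successively at the start of each block. Given $\mathcal F_n$, the event in (10) fails on all blocks with probability at most $\varepsilon$. Take $\delta=c_0(2I)^{-\gamma-1}$. ∎

**Proof of Theorem 3(ii) and the remaining claims of (iii).** Fix $t>0$, and apply Lemma 7 to $p$ with $\varepsilon=2^{-\gamma t-1}$. Put
$$A_n=1_{\{T>2n\}}\,\frac1n\sum_{n\le k<2n}|p(X_k)|,$$
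so that $A_n\le p_T^*$. Since $\{T>n\}\in\mathcal F_n$, for $n\ge n_0$ we have
$$\mathbb P(T>2n)\le\varepsilon\,\mathbb P(T>n)+\mathbb P(A_n\ge\delta n^\gamma).$$
With $d_j=2^{j\gamma t}\,\mathbb P(T>2^j)$ and $2^j\ge n_0$, this reads
$$d_{j+1}\le\tfrac12d_j+2^{(j+1)\gamma t}\,\mathbb P\big(A_{2^j}\ge\delta2^{j\gamma}\big). \tag{11}$$

Sum (11) over finite ranges of $j$ and use $A_n\le p_T^*$. This gives $\sum_jd_j\le C(1+\mathbb E(p_T^*)^t)$. Also $\mathbb E(1+T)^{\gamma t}\le C(1+\sum_jd_j)$. This proves the lower bound in (3) under the hypotheses of (ii). Its case $t=1$ shows that **dui** implies $\mathbb E(T^\gamma)<\infty$.

Now let $p$ be uniformly integrable, and take $t=1$. By (11) and Markov's inequality,
$$d_{j+1}\le\tfrac12d_j+C\,\mathbb EA_{2^j},\qquad\text{where}\quad\mathbb EA_n\le\sup_k\mathbb E\big[|p(X_{k\wedge T})|;T>2n\big].$$
The supremum is bounded in $n$, so $d_j$ is bounded, and therefore $\mathbb P(T>n)\to0$. Uniform integrability then gives $\mathbb EA_n\to0$, and hence $d_j\to0$. By monotonicity, $\mathbb P(T>n)=o(n^{-\gamma})$. Finally, $\mathbb E|p(X_T)|<\infty$ by Fatou's lemma. ∎

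## E Remaining Proofs of Section 4

**Proof of Corollary 1.** Put $w_k=1+\sum_{l\le k}(1+|r_l|)$. We have $\|A_i^k\|\le C(1+k)^{m_i-1}$ and $w_k\ge1+k$. Unrolling the recurrence, as in [1, Thm. 2], gives $|X_k^\alpha|\le Cw_k^N$.

If $N=0$, the monomial is bounded. Otherwise $w^N$ is a polynomial of the neutral loop $w:=w+1+|r|$. Since $1+k\le w_k$ and $\|w_k\|_{2N}=O(k)$, we have $\gamma(w^N)=N$. So $\gamma(x^\alpha)\le N$, and Theorem 3(iii) applied to $w^N$ gives **dui**. ∎

**Proof of Proposition 1.** Let $h$ be a non-constant invariant of bounded variance, and write $h_k=h(X_k)$. By (E2), $\|h_{k+1}-h_k\|_2$ decays exponentially. So $h_k$ converges exponentially fast in $L^2$ to a limit $h_\infty$ of positive variance. For large $k_0\ge1$, the event
$$E=\{|h_k-h_\infty|\le1/(2k)\text{ for all }k\ge k_0\}$$
has positive probability, by Chebyshev's inequality and a union bound.

Take a compact interval that has positive mass under $\mathbb P(E\cap\{h_\infty\in\cdot\})$. Bisect it repeatedly, always keeping a half of maximal mass. The intervals shrink to a point $v$ with
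$$\mathbb P\big(E\cap\{|h_\infty-v|\le1/(2n)\}\big)\ge c/n\qquad(n\ge1).$$

Let $p=k(h-v)$, and use the guard $k<k_0\ \vee\ p^2\le1$. Since $\mathbb E(h_k-v)^2$ has a positive limit, $\gamma(p)=1$. On the displayed event, $|p(X_k)|\le1$ for $k_0\le k\le n$, so $T>n$.

For $k_0<k\le T$, the guard at time $k-1$ gives $k|h_{k-1}-v|\le2$. Hence
$$p_T^*\le\max_{k\le k_0}|p(X_k)|+2+\sum_{k\ge1}k\,|h_k-h_{k-1}|,$$
and the right-hand side is integrable. ∎

**Proof of Proposition 2.** The flag (4) and the expansions do not use $|\lambda_i|\le1$, and the $\mu_i$ are now constants. Choose $\sigma$ with $\max(\rho,1)<\sigma<s$ that differs from all $|\mu_i|$. We show by induction on $i$ that, for $f\in V_i$, the bound $\|f(X_k)\|_2=O(\sigma^k)$ implies $\|f(X_k)\|_t=O(\sigma^k)$ for all $t$.

Put $\xi_{k+1}=f(X_{k+1})-\mu_if(X_k)$. The polynomials in its expansion lie in $V_{i-1}$ and have $L^2$ norms $O(\sigma^k)$ along the run. So $\|\xi_k\|_t=O(\sigma^k)$ by induction.

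If $|\mu_i|<\sigma$, the claim follows from
$$f(X_k)=\mu_i^kf(x_0)+\sum_{j=1}^k\mu_i^{k-j}\xi_j .$$
If $|\mu_i|>\sigma$, then $\mu_i^{-m}f(X_{k+m})\to0$ in $L^2$ as $m\to\infty$, and the claim follows from
$$f(X_k)=-\sum_{j\ge1}\mu_i^{-j}\xi_{k+j}.$$

Now take $\sigma<\sigma'<s$. As in (7), $Z=\sup_k|p(X_k)|/(\sigma')^k$ has all moments. So $p_T^*\le Z(\sigma')^T$ is integrable by Hölder's inequality. ∎
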